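# Recovery Guarantees for Query-Aware Flow Diffusion from One Test Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-aware flow diffusion retrieves a subgraph as the support of a minimizer of a convex quadratic. The main guarantee for this method, Theorem 7 of Zhou et al. (2026), says that the support contains every relevant node and little else. We give a short, self-contained proof that only compares values of the objective: a multiple of the indicator of the relevant set does better than every vector that misses a relevant node. The proof uses no flows, duality or optimality conditions, and the embedding noise enters through one application of Markov's inequality. The original statement leaves its separation hypothesis unquantified, and we show that it is false unless this hypothesis also bounds the kernel bandwidths from below. We prove it under a weaker bound than the original proof uses, uniformly over graphs, capacities and seeds.

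## 1 Introduction

Flow diffusion finds a cluster by placing mass on a seed node and spreading it until no node holds more than its capacity (Fountoulakis et al., 2020). Yang and Fountoulakis (2023) weighted the edges by a Gaussian kernel of node attributes and showed that the diffusion then recovers a planted cluster. Zhou et al. (2026) brought this approach to retrieval-augmented generation by letting the weights depend on a query. Their recovery theorem is the theoretical basis of the QAFD-RAG system.

The existing proof follows the optimal flow through the graph. It bounds the mass on each edge, turns this into a bound on the node potentials, and estimates the mass leaving the relevant set from above and from below. It also calls on complementary slackness, three concentration inequalities and an expansion lemma for random graphs. The conclusion, however, concerns only which coordinates of a minimizer vanish. This raises a question.

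> **Q:** *Can recovery be read off from the values of the objective, without analyzing the optimal flow?*

It can. Our contributions are as follows.

**C1. A Deterministic Criterion.** Two comparisons of objective values give complete recovery and bounded leakage in any weighted graph where the relevant set is connected and has a light boundary (Lemma 1).

**C2. A Short Proof of the Recovery Theorem.** One bound on the length of the noise vectors, followed by the triangle inequality, verifies the criterion (Lemma 3 and Theorem 4). No result of the earlier papers is used.

**C3. The Separation Hypothesis.** We make this hypothesis quantitative and show that its order of magnitude cannot be lowered (Proposition 5). This part is not needed for the proof of the theorem.

**Notation.** The graph has node set $\mathcal V$ and edge set $\mathcal E$, with $n=|\mathcal V|$. We fix one query or subquery $q$, with relevant set $\emptyset\ne\mathcal R\subsetneq\mathcal V$ and $r=|\mathcal R|$. A pair of nodes, or an edge, is *internal* if both its nodes lie in $\mathcal R$, and *boundary* if exactly one does. For $S\subseteq\mathcal V$, the indicator vector is $\mathbf 1_S$, and $T(S)=\sum_{u\in S}T_u$; likewise $\Delta(S)$. Norms are Euclidean, logarithms are natural, and asymptotics refer to $n\to\infty$.

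## 2 Methodology

### 2.1 Framework Overview

Given edge weights $w_{uv}>0$, capacities $\mathbf T\ge0$ and source masses $\boldsymbol\Delta\ge0$, flow diffusion solves

$$
\min_{\mathbf x\ge0}\;F(\mathbf x):=\frac12\sum_{\{u,v\}\in\mathcal E}w_{uv}(x_u-x_v)^2+\sum_{u\in\mathcal V}(T_u-\Delta_u)x_u .
\tag{1}
$$

This is the dual problem of Zhou et al., with the Laplacian term written out. For $\beta>0$, we take throughout

$$
\tau:=T(\mathcal R)>0,\qquad \operatorname{supp}(\boldsymbol\Delta)\subseteq\mathcal R,\qquad \Delta(\mathcal R)=(1+\beta)\tau .
\tag{2}
$$

The original theorem is the case of a single relevant seed. Like that theorem, our results concern a minimizer $\mathbf x^*$ of (1) whenever one exists. The goal is

$$
\mathcal R\subseteq\operatorname{supp}(\mathbf x^*)
\qquad\text{and}\qquad
T\big(\operatorname{supp}(\mathbf x^*)\setminus\mathcal R\big)\le\beta\,T(\mathcal R).
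\tag{3}
$$

### 2.2 Recovery by Comparing Objective Values

Raising all of $\mathcal R$ to a common height $t$ gains $\beta\tau t$ in the linear term of (1) and stretches only boundary edges. If those edges are light, $F$ becomes very negative. A vector that vanishes at a relevant node cannot do as well, because it must stretch internal edges in order to raise the seeds.

**Lemma 1 (Deterministic Recovery).** *Assume (2). Suppose that $\mathcal R$ induces a connected subgraph, every internal edge has weight at least $a>0$, and the boundary edges have total weight at most $W$, where $W>0$. If*

$$
\frac{rW}{a}<\Big(\frac{\beta}{1+\beta}\Big)^2,
\tag{4}
$$

*then every minimizer of (1) satisfies (3).*

All proofs are in Appendix A2.

## 3 Statistical Guarantees

We work in the model of Zhou et al. (2026, Definition 5). They also take the noise coordinates to be independent and centered, which we do not need.

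**Definition 2 (Random Model).** Internal pairs become edges with probability $\rho_1$ and boundary pairs with probability $\rho_2$, independently. The other edges are arbitrary. Each $u\in\mathcal V\cup\{q\}$ has an embedding $\mathbf e_u=\boldsymbol\mu_u+\mathbf z_u\in\mathbb R^d$. The vectors $\boldsymbol\mu_u$ are deterministic, with $\boldsymbol\mu_u=\boldsymbol\mu_q$ for $u\in\mathcal R$. For some $\sigma_1,\dots,\sigma_d>0$, the noise satisfies

$$
\mathbb P(|z_{u\ell}|\ge t)\le2e^{-t^2/(2\sigma_\ell^2)}\qquad(t\ge0).
$$

Given bandwidths $\gamma_1,\gamma_2,\gamma_3\ge0$, the weights are

$$
w_{uv}=\exp\big(-\gamma_1\|\mathbf e_u-\mathbf e_v\|^2-\gamma_2\|\mathbf e_u-\mathbf e_q\|^2-\gamma_3\|\mathbf e_v-\mathbf e_q\|^2\big).
\tag{5}
$$

Each pair is listed in an arbitrary fixed order, which matters only if $\gamma_2\ne\gamma_3$.

Let $p$ be a boundary pair with irrelevant node $v$. Put $D_p=\|\boldsymbol\mu_v-\boldsymbol\mu_q\|$, and let $g_p\in\{\gamma_1+\gamma_2,\gamma_1+\gamma_3\}$ be the sum of the bandwidths of the two terms of (5) that involve the irrelevant node. Define

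$$
\hat\sigma=\max_\ell\sigma_\ell,\qquad \nu=\sum_\ell\sigma_\ell^2,\qquad \hat\mu=\min_pD_p,\qquad \Lambda=\min_p g_pD_p^2 .
$$

Thus $e^{-\Lambda}$ is the largest boundary weight in the absence of noise. For a common bandwidth $\gamma$, we have $\Lambda=2\gamma\hat\mu^2$.

**Assumption 1 (Signal-to-Noise).** (a) $\hat\mu/\hat\sigma=\omega(\sqrt{d\log n})$; (b) $\nu/\hat\sigma^2=O(\log n)$; (c) $\gamma_i\hat\sigma^2=o(1/\log n)$ for $i=1,2,3$.

**Assumption 2 (Separation).** $\Lambda\ge(3+c)\log n$ for some constant $c>0$.

Assumption 1 lists exactly the quantitative hypotheses that Zhou et al. place on the embeddings and bandwidths. Assumption 2 makes precise item (4) of their Assumption 1, which asks that irrelevant nodes be "well-separated" from the query.

**Lemma 3 (Edge Weights).** *Under Assumption 1, there is an event $\mathcal A$, determined by the embeddings, with $\mathbb P(\mathcal A)\ge1-6n^{-2}$, on which*

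$$
-\log w_p=
\begin{cases}
o(\log n)&\text{for internal pairs }p,\\[2pt]
(1+o(1))\,g_pD_p^2+o(\log n)&\text{for boundary pairs }p.
\end{cases}
$$

*The error terms are uniform over all pairs and all outcomes in $\mathcal A$.*

Lemma 3 also shows that Assumption 2 gives up nothing. The original proof rests on Lemma 6(ii) of Zhou et al., which asserts that every boundary pair has weight $\exp(-\omega(\log n))$. It is obtained there by taking $\gamma_2\hat\mu^2=\omega(\log n)$. By Lemma 3, the assertion is true exactly when $\Lambda=\omega(\log n)$. So Assumption 2 holds whenever the original argument applies, and in further cases as well.

**Theorem 4 (Recovery).** *Let Assumptions 1 and 2 hold, fix $\beta>0$, and choose the source mass as in (2). For all sufficiently large $n$, the following hold.*

1. *On the event $\mathcal A$, which has probability at least $1-6n^{-2}$, every minimizer of (1) satisfies (3) provided that $\mathcal R$ induces a connected subgraph. This holds simultaneously for all such graphs on $\mathcal V$ and all $\mathbf T,\boldsymbol\Delta$ satisfying (2).*
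2. *Suppose, in place of connectivity, that $r\ge2$ and $\rho_1\ge\frac{(4+\epsilon)\log r}{\delta^2(r-1)}$ for some $\delta\in(0,1)$ and $\epsilon>0$. Then, with probability at least $1-6n^{-2}-2r^{-1-\epsilon/2}$, every minimizer of (1) satisfies (3).*

The two parts are the two alternatives of Theorem 7 of Zhou et al., with the same source mass and the same leakage bound. Their standing assumption already includes connectivity. Part 2 does without it, and its probability tends to one as $r\to\infty$. Since part 1 is uniform, the capacities may be the random degrees, the seeds may be chosen within $\mathcal R$ after seeing the embeddings, and $\rho_2$ plays no role.

Finally, a condition like Assumption 2 is unavoidable. Distance between the embeddings is not enough, since Assumption 1 permits bandwidths too small for the kernel to register that distance.

**Proposition 5 (Separation Is Necessary).** *Fix $\lambda>0$. In each case below there are instances satisfying Assumption 1, with $\hat\mu/\hat\sigma=n$, $\Lambda=\lambda\log n$, $\beta=1$, one seed and $\mathcal R$ connected, in which (1) has a minimizer and (3) fails with probability $1-O(n^{-2})$:*

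1. *$\lambda<1$, with the graph drawn as in Definition 2;*
2. *$\lambda<3$, with a deterministic graph.*

Hence the order $\log n$ in Assumption 2 is necessary in the random model, and the constant $3$ is optimal for the uniform statement in Theorem 4(1).

## 4 Conclusion, Limitations, and Future Work

The recovery theorem follows from evaluating the objective at a multiple of $\mathbf 1_{\mathcal R}$, together with a crude bound on the noise. The theorem is not true without a lower bound on the bandwidths, and we have stated that bound explicitly.

As in the original, the guarantee is for exact minimizers, relevant seeds and the product weights (5). We do not treat the separate convergence analysis of the push algorithm. It would be interesting to find the exact threshold for $\Lambda$ in the random model as a function of $r$, $\rho_1$ and $\rho_2$.

# Appendix

## A1 Extended Related Work

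### A1.1 Recovery by Flow Diffusion

The closest predecessor of the recovery theorem is Theorem 3.4 of Yang and Fountoulakis (2023). It gives (3) for a kernel without query terms, also by tracking the mass carried by the optimal flow. It includes an explicit lower bound on $\gamma\hat\mu^2$, adapted to the size and edge densities of the cluster, and Assumption 2 plays the role of that bound. Back de Luca et al. (2023) study weights derived from noisy labels. Satayeva et al. (2026) prove exact recovery for a different, $\ell_1$ objective, whose clusters are shortest-path balls.

### A1.2 Positioning of the Present Proof

Each ingredient has a precedent.

- Fountoulakis et al. (2020, Lemma 3 of the arXiv version) observe that excess mass behind a small cut forces a large optimal cost. They use this to bound the conductance of a sweep cut. A quantity of the same form as our bound (6) appears in the hypergraph sweep analysis of Chaitanya et al. (2026).
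- That the capacity of the support is at most the source mass is in Lemma 1 of Fountoulakis et al. (2020), where it is derived from flows and complementary slackness.
- A path inside $\mathcal R$ is already used by Zhou et al. Applying Cauchy–Schwarz along it is the usual series bound on effective resistance (Doyle and Snell, 1984).
- The exponential moment in Lemma 3 is a standard sub-Gaussian calculation (Vershynin, 2018, Chapter 2), and the connectivity estimate is classical (see Gilbert, 1959).

What we add is to set the bound on the optimal value against a lower bound for $F$ on each face $\{x_v=0\}$ with $v\in\mathcal R$. This removes the analysis of the flow. We also use the fact that internal weights of size $n^{-o(1)}$ suffice, so there is no need to show that they tend to $1$. This removes the sharp concentration estimates.

| Step | Zhou et al. (2026) | This paper |
|---|---|---|
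| Complete recovery | Edge-flow bound at the optimum, potential bound, upper and lower outflow bounds | Compare two values of $F$ |
| Leakage | Complementary slackness and mass conservation | Compare two values of $F$ |
| Edge weights | Expansion of squared distances, Bernstein and Hoeffding inequalities | One exponential moment and the triangle inequality |
| Number of boundary edges | Chernoff bound | At most $n^2$ |
| Connectivity | Cited expansion lemma | Union bound |

## A2 Proof of Main Results

Sections A2.1–A2.3 contain the entire proof of the recovery theorem.

### A2.1 Proof of Lemma 1

**Complete recovery.** The vector $t\mathbf 1_{\mathcal R}$ varies only across boundary edges, so $F(t\mathbf 1_{\mathcal R})\le\frac12Wt^2-\beta\tau t$. Taking $t=\beta\tau/W$ gives

$$
F(\mathbf x^*)\le-\frac{\beta^2\tau^2}{2W}.
\tag{6}
$$

Now let $\mathbf x\ge0$ vanish at some node of $\mathcal R$, and put $M=\max_{u\in\mathcal R}x_u$. A path of fewer than $r$ internal edges joins a node of value $M$ to a node of value $0$. By Cauchy–Schwarz, the squared differences along it sum to at least $M^2/r$. Discarding the other edges and the nonnegative terms $T_ux_u$, we get

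$$
F(\mathbf x)\ge\frac{aM^2}{2r}-(1+\beta)\tau M\ge-\frac{r(1+\beta)^2\tau^2}{2a}.
\tag{7}
$$

By (4), the right side of (7) exceeds that of (6). So $\mathbf x$ is not a minimizer, and $\mathcal R\subseteq S:=\operatorname{supp}(\mathbf x^*)$.

**Leakage.** Let $h=\min_{u\in S}x^*_u>0$. The vector $\mathbf x^*-h\mathbf 1_S$ is nonnegative, and passing to it increases no difference $|x_u^*-x_v^*|$. Therefore

$$
0\le F(\mathbf x^*-h\mathbf 1_S)-F(\mathbf x^*)\le h\big(\Delta(S)-T(S)\big).
$$

Thus $T(S)\le(1+\beta)\tau$. Subtracting $T(\mathcal R)=\tau$ gives $T(S\setminus\mathcal R)\le\beta\tau$. ∎

### A2.2 Proof of Lemma 3

The tail bound gives $\mathbb P\big(e^{z_{u\ell}^2/(4\sigma_\ell^2)}\ge y\big)\le2y^{-2}$ for $y\ge1$. Hence $\mathbb E\,e^{z_{u\ell}^2/(4\sigma_\ell^2)}\le1+\int_1^\infty2y^{-2}\,dy=3$. By convexity of the exponential,

$$
\mathbb E\,e^{\|\mathbf z_u\|^2/(4\nu)}\le\sum_{\ell}\frac{\sigma_\ell^2}{\nu}\,\mathbb E\,e^{z_{u\ell}^2/(4\sigma_\ell^2)}\le3 .
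$$

Put $\eta=\sqrt{12\nu\log n}$, and let $\mathcal A$ be the event that $\|\mathbf z_u\|\le\eta$ for all $u\in\mathcal V\cup\{q\}$. By Markov's inequality and a union bound, $\mathcal A$ fails with probability at most $3(n+1)n^{-3}\le6n^{-2}$.

Since $\nu\le d\hat\sigma^2$, Assumption 1(a) gives $\eta=o(\hat\mu)$. Parts (b) and (c) give

$$
\gamma_i\eta^2=12\,(\gamma_i\hat\sigma^2\log n)\,(\nu/\hat\sigma^2)=o(\log n).
$$

On $\mathcal A$, each distance in (5) is within $2\eta$ of its noiseless value, by the triangle inequality. A term of the exponent that involves no irrelevant node therefore has size at most $4\gamma_i\eta^2=o(\log n)$. This accounts for all three terms of an internal pair, and for one term of a boundary pair $p$. In the other two terms of $p$, the distance is within $2\eta$ of $D_p\ge\hat\mu$, so together they contribute $(1+o(1))g_pD_p^2$. ∎

### A2.3 Proof of Theorem 4

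**Part 1.** On $\mathcal A$, Lemma 3 and Assumption 2 show that internal weights are at least $a=n^{-o(1)}$ and boundary weights are at most $n^{-3-c+o(1)}$. Any graph on $\mathcal V$ has at most $n^2$ boundary edges, so we may take $W=n^{-1-c+o(1)}$. Then $rW/a\le n^{-c+o(1)}\to0$. Hence (4) holds for large $n$, and Lemma 1 applies.

**Part 2.** If $\mathcal R$ is disconnected, some set of $j$ relevant nodes, with $1\le j\le r/2$, has no edge to the other $r-j\ge r/2$. Since $\rho_1r/2\ge(2+\epsilon/2)\log r$, this has probability at most

$$
\sum_{j\ge1}r^je^{-\rho_1jr/2}\le\sum_{j\ge1}r^{-(1+\epsilon/2)j}\le2r^{-1-\epsilon/2}.
$$

Combine this with part 1. ∎

**Remark (Vanishing $\beta$).** The same proof covers all $\beta\ge n^{-c/3}$ at once. For still smaller $\beta$, condition (4) can be replaced by $2rW/a<\beta/(1+\beta)$. Indeed, suppose that a minimizer vanishes at a relevant node. Then $F(\mathbf x^*)\le F(\mathbf 0)=0$ and the first inequality of (7) give $M\le2r(1+\beta)\tau/a$. The derivative of $F$ at $\mathbf x^*$ in the feasible direction $\mathbf 1_{\mathcal R}$ is then at most $WM-\beta\tau<0$, a contradiction.

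### A2.4 Proof of Proposition 5

**The instances.** Take $d=1$ and independent standard Gaussian noise. Let $\mu_u=0$ on $\mathcal R\cup\{q\}$ and $\mu_u=n$ elsewhere, and let every $\gamma_i$ equal $\lambda\log n/(2n^2)$. Then Assumption 1 holds and $\Lambda=\lambda\log n$.

The edges are those of a path $v_1,\dots,v_r$ through $\mathcal R$, together with all boundary pairs. In case 1 take $r=2$, so that this is the graph of Definition 2 with $\rho_1=\rho_2=1$. In case 2 take $r=\lfloor n/2\rfloor$. Let $T_u=1$ on $\mathcal R$ and $T_u=2r$ elsewhere, and place mass $2r$ on $v_1$.

**A minimizer exists.** Since $T(\mathcal V)>\Delta(\mathcal V)$, subtracting $\min_ux_u$ from all coordinates does not increase $F$. So we may restrict to the closed set of nonnegative vectors with a zero coordinate. The graph is connected, so on this set the quadratic term is at least a positive multiple of $\|\mathbf x\|^2$. The minimum is therefore attained.

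**Recovery fails.** Suppose that $\mathcal A$ occurs and a minimizer $\mathbf x^*$ satisfies (3). Each irrelevant node has capacity $2r>\beta\tau$, so $\operatorname{supp}(\mathbf x^*)=\mathcal R$. In particular, $\partial F/\partial x_{v_i}=0$ at $\mathbf x^*$ for every $i$.

Write $y_i=x^*_{v_i}$ and $\kappa_i=y_i\sum_{v\notin\mathcal R}w_{v_iv}\ge0$. Summing these equations over $i>j$, and then over all $i$, gives

$$
w_{v_jv_{j+1}}(y_j-y_{j+1})=r-j+\sum_{i>j}\kappa_i\quad(1\le j<r),
\qquad\qquad
\sum_{i=1}^r\kappa_i=r .
$$

All weights are at most $1$, so $y_j-y_{j+1}\ge r-j$. Consequently

$$
\sum_{i=1}^r y_i\ge\sum_{j=1}^{r-1}j(r-j)=\frac{r^3-r}{6}.
$$

By Lemma 3, every boundary weight is $n^{-\lambda+o(1)}$. The identity $\sum_i\kappa_i=r$ now yields

$$
n^{\lambda+o(1)}\ge\frac{(n-r)(r^2-1)}{6}.
$$

The right side has order $n$ in case 1 and order $n^3$ in case 2. Both cases give a contradiction for large $n$, so (3) fails on $\mathcal A$. ∎
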